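# Gossiping Beliefs for Quickest Change Detection in Sensor Networks: A Square-Root Law and a Sharp Precision Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian quickest change detection in a random gossip network whose sensors exchange beliefs instead of observations. When two sensors meet, each reports its posterior probability of a change, and each updates by Bayes' rule. Let $\alpha$ be the false alarm level, and suppose that the reports are accurate to within $w$ on the logarithmic scale. On every connected network and at every positive gossip rate, we prove that each sensor's delay exceeds the centralized optimum by $O(\sqrt{(1+w)|\log\alpha|})$, whatever else the sensors are told about the data. A Gaussian example shows that this guarantee has the best possible order. A fixed quantizer with thresholds $x_k$ is first-order optimal if and only if $x_{k+1}/x_k\to1$. For dependent sensors with finite alphabets, and such quantizers with growing cells, we determine the distributed Kullback-Leibler information number exactly. It is the least divergence from the pre-change law among all laws with the post-change marginals.

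**Index Terms:** Quickest change detection, distributed detection, random gossip, Bayesian agreement, quantization, large deviation.

## I. Introduction

In quickest change detection, an observer must react to a change in a data stream with small delay and few false alarms. Under a geometric prior on the change time, the optimal observer compares its posterior probability of a change with a threshold [2]. Its delay is governed by the Kullback-Leibler information number of the data [3]. In a sensor network, the question is how much of this performance survives when no node sees all the data.

With a fusion center, specially designed messages come within a square-root term [4] or a constant [5] of the optimal minimax delay. Without one, sensors can run linear consensus on log-likelihood ratios [6], although some loss is unavoidable even in fixed-sample testing [7]. Li, Kar, Alsaadi and Cui [1] introduced the Bayesian problem on a gossip network. Their sensors swap raw observations for an average of $\gamma$ rounds per sample. The resulting information number is below the centralized one and approaches it as $\gamma\to\infty$.

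Each sensor in [1] already maintains a posterior probability. This paper asks what happens when the sensors gossip that number, and how precisely they must report it. The difficulty is that a posterior mixes fresh evidence with evidence already heard, possibly along several paths. The receiver does not see the sender's other contacts, so it cannot simply subtract what it already knows.

Bayesian agents who exchange beliefs eventually agree [8], [9], and coarse messages suffice for approximate agreement [10]. For conditionally independent signals and public announcements, approximate agreement implies approximate aggregation [11]; see also [12]. These results concern one signal per agent and do not resolve error exponents. Gaussian estimation on networks can be analyzed by linear algebra [13]. For streams of signals, the centralized learning rate is an upper bound [14], and Bayesian agents can fall far short of it. This happens when short-lived agents observe beliefs [15], and when long-lived agents observe finitely many actions [16], [17]. We know of no published result giving the delay, or the precision required, for Bayesian belief exchange on a general network.

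We prove three results.

1. **A square-root law.** Reports of accuracy $w$ give excess delay $O(\sqrt{(1+w)|\log\alpha|})$ for every $\gamma>0$ (Theorem 5). The order is attained by a scheme with side information (Theorem 6).
2. **A precision threshold.** A fixed quantizer is first-order optimal exactly when the ratio of consecutive thresholds tends to one (Theorem 7). The criterion does not depend on the graph, the gossip rate or the densities.
3. **Dependent sensors.** Coarse belief gossip attains exactly the zero-rate exponent of [18], [19], although its messages were not designed for that purpose (Theorem 8).

The analysis has two layers and never computes a posterior. The first shows that, over a short window, beliefs that lag behind the pooled evidence catch up faster than any prescribed rate. The second applies this at every scale of the lag. The new ingredient is the self-improving argument in the first layer. Its starting point is a quantitative form of the imitation principle, used for example in [17]. Intersections of local tests, and the blowing-up argument in Theorem 8, come from [18], [19].

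Section II gives the model, and Section III treats the centralized benchmark. Section IV describes belief gossip and proves the square-root law. Section V analyzes fixed quantizers, and Section VI concludes.

## II. System Setup

There are $N\ge2$ sensors. The change time $\lambda$ has prior $\pi_k=\rho(1-\rho)^{k-1}$, $k\geq 1$, with $0<\rho<1$. Given $\lambda=k$, the vectors $X_n=(X_n^1,\dots,X_n^N)$ are independent, with density $f_0$ for $n<k$ and $f_1$ for $n\ge k$. Write $\mathbb P_k$ for this law, $\mathbb P_\infty$ for the law with no change, and $\mathbb P=\sum_k\pi_k\mathbb P_k$.

Until Section V-B, $f_0$ and $f_1$ are products of local densities $f_0^j$ and $f_1^j$. Let $Z_n^j=\log(f_1^j/f_0^j)(X_n^j)$. With $D(\cdot,\cdot)$ denoting Kullback-Leibler divergence, we assume
$$0<D_j:=D(f_1^j,f_0^j),\qquad D(f_0^j,f_1^j)<\infty,\qquad \mathbb E_1(Z_1^j)^2<\infty .$$
Put
$$\mathcal D=\sum_jD_j,\qquad d=|\log(1-\rho)|,\qquad \mu=\mathcal D+d,\qquad a=|\log\alpha|\ge1 .$$
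The performance measures are $\mathrm{PFA}(\tau)=\mathbb P(\tau<\lambda)$, $\mathrm{ADD}(\tau)=\mathbb E(\tau-\lambda\mid\tau\ge\lambda)$ and $\mathrm{CADD}_1(\tau)=\mathbb E_1\tau-1$. We write $x\wedge y=\min(x,y)$.

### A. Centralized Scheme

Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and all auxiliary randomness, including the contacts between sensors. This randomness is independent of $\lambda$ and the observations. The centralized *belief* is $Y_n=-\log\mathbb P(\lambda>n\mid\mathcal F_n)$. With $S_t=\log(f_1/f_0)(X_t)$ and $W_n=\sum_{t\le n}(S_t+d)$, Bayes' rule gives
$$e^{Y_n}=1+\rho\sum_{k=0}^{n-1}e^{W_n-W_k}. \tag{1}$$
Consequently,
$$W_n+\log\rho\le Y_n\le W_n+\log\sum_{k\ge0}e^{-W_k}, \tag{2}$$
and $Y_n/n\to\mu$ almost surely. The Shiryaev test stops when $Y_n\ge a$.

### B. Local Schemes

A *scheme* gives each sensor $i$ a filtration $\mathcal F_n^i\subset\mathcal F_n$ that contains its own observations. The sensor's belief and alarm time are
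$$Y_n^i=-\log\mathbb P(\lambda>n\mid\mathcal F_n^i),\qquad \tau^i=\inf\{n\ge1:Y_n^i\ge a\}.$$
In every scheme,
$$\mathrm{PFA}(\tau^i)=\sum_n\mathbb E[e^{-Y_n^i};\tau^i=n]\le\alpha .$$
We also use $L_n^i=Y_n^i-nd$ and $L_n=Y_n-nd$. Both vanish at $n=0$.

## III. Analysis for the Centralized Scheme

This section collects standard facts in the form needed later.

**Lemma 1.** *The variable $L_n^i$ is the log-likelihood ratio of $\mathbb P$ to $\mathbb P_\infty$ on $\mathcal F_n^i$. For every $\mathcal F_n^i$-measurable $U$ with values in $[-\infty,\infty)$,*
$$\mathbb P(L_n^i<U)\le\mathbb E_\infty e^U. \tag{3}$$
*The same holds for $L_n$ and $\mathcal F_n$. Moreover, for $0\le s\le n$ and real $y$,*
$$\mathbb P(L_n^i<L_s^i-y)\le e^{-y},\qquad \mathbb P(L_n<L_n^i-y)\le e^{-y}, \tag{4}$$
$$\mathbb P(\tau^i\le n,\ Y_n^i<a-y)\le e^{-y}. \tag{5}$$

*Proof.* The two measures are equivalent on $\mathcal F_n$. For $A\in\mathcal F_n^i$,
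$$\mathbb E[e^{-Y_n^i};A]=\mathbb P(A,\lambda>n)=e^{-nd}\mathbb P_\infty(A),$$
which identifies the likelihood ratio. Hence $\mathbb P(L_n^i<U)=\mathbb E_\infty[e^{L_n^i};L_n^i<U]$, giving (3). Since $\mathbb E_\infty e^{L_s^i}=1$, (4) follows. Finally, $\mathbb E[e^{-Y_n^i};\tau^i\le n]=\mathbb P(\tau^i\le n<\lambda)\le e^{-a}$, and Markov's inequality gives (5). ∎

**Theorem 2** (compare [3]). *Every finite $\mathcal F_n$-stopping time with $\mathrm{PFA}(\tau)\le\alpha$ satisfies*
$$\mathbb Ee^{a-Y_\tau}\le1,\qquad \mu\,\mathbb E\tau\ge\mathbb EY_\tau\ge a . \tag{6}$$
*The least ADD of such stopping times is $a/\mu+O(1)$.*

We therefore call $\mathrm{ADD}(\tau^i)-a/\mu$ the *excess delay* of sensor $i$. We will pass between delay and expectation through
$$\mathbb E\tau-1/\rho\le\mathrm{ADD}(\tau)\le\mathbb E\tau/(1-\alpha). \tag{7}$$

*Proof.* The first inequality holds because $\mathrm{PFA}(\tau)=\mathbb Ee^{-Y_\tau}$. Jensen's inequality then gives $\mathbb EY_\tau\ge a$.

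Given $\mathcal F_{n-1}$, the density of $X_n$ is a mixture of $f_0$ and $f_1$. The conditional mean of $L_n-L_{n-1}$ is the divergence of this mixture from $f_0$, which is at most $\mathcal D$ by convexity. Thus $Y_n-n\mu$ is a supermartingale. Optional stopping and Fatou's lemma complete (6), and (7) gives the lower bound on ADD.

For the upper bound, (1) gives $Y_n\ge\log\rho+W_n-W_{k-1}$ for $n\ge k$. A random walk with positive drift and finite variance has uniformly bounded mean overshoot [20]. By Wald's identity, the Shiryaev test has $\mathbb E_k(\tau-k)^+\le a/\mu+O(1)$, uniformly in $k$. ∎

## IV. Distributed Change Detection and Delay Analysis

### A. Distributed Algorithm

We use the contact model of [1]. Each slot has a Poisson number of rounds with mean $\gamma>0$. Each round activates an independent random matching, whose mean adjacency matrix $\bar{\mathbf A}$ is irreducible. A sensor observes whom it meets in each slot.

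Fix a spanning tree whose edges have $\bar{\mathbf A}_{ij}>0$, and let $\kappa$ be the minimum of $\gamma\bar{\mathbf A}_{ij}$ over these edges. Then
$$\mathbb P(\text{a given tree edge has no contact in }m\text{ given slots})\le e^{-\kappa m}. \tag{8}$$
The tree is used only in the analysis.

In *belief gossip*, sensors $i$ and $j$ that meet in slot $n+1$ report $Y_n^i$ and $Y_n^j$ to each other, possibly inexactly. Each sensor knows the model and the reporting rule, and conditions on everything it has seen.

**Definition.** A scheme has *resolution $w$ on $[0,x]$* if, for every $n\ge0$ and all neighbors $i,j$, there is an $\mathcal F_{n+1}^i$-measurable report $\hat Y_n^{ji}\in[-\infty,\infty)$ such that, almost surely,
$$\hat Y_n^{ji}\le Y_n^j,\qquad\text{and}\qquad \hat Y_n^{ji}\ge (Y_n^j\wedge x)-w\ \text{ if }i,j\text{ meet in slot }n+1 .$$

Without a contact, the report can be taken to be $-\infty$. The definition allows exact reports, rounding, arbitrary bounded errors, and any side information contained in $\mathcal F_n$.

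The main example is the *quantized scheme*. It has thresholds $0=x_0<x_1<\cdots$, either finite in number or tending to infinity. They divide $[0,\infty)$ into cells that are closed on the left. A sensor sends only the lower endpoint of the cell containing its belief. Its filtration is generated by its observations, contacts and received messages, which defines the scheme by induction on $n$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $N$, $\rho$, $\kappa$ and the densities.

### B. First-layer Analysis: Catching Up

Fix a horizon $n$, a number $B\geq0$, and a scheme with resolution $w$ on $[0,B+nd]$. For $s\le n$ put $R_s^{ji}=\hat Y_s^{ji}-sd$. Then
$$R_s^{ji}\le L_s^j,\qquad\text{and}\qquad R_s^{ji}\ge(L_s^j\wedge B)-w\ \text{ on a contact in slot }s+1. \tag{9}$$

Let $t\ge0$ and $T\ge1$ be integers, let $b$ be real, and let $K\ge1$. Call $(t,T,b)$ *$K$-admissible* if
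$$t+T\le n,\qquad b+KT\le B,\qquad T\ge K(1+w),$$
and there are events $E_j\in\mathcal F_t^j$ with
$$\mathbb P(E_j^c)\le e^{-KT}\ \text{ for all }j,\qquad \mathbb P_\infty\Big(\bigcap_jE_j\Big)\le e^{-b-KT}. \tag{10}$$
Thus the sensors jointly hold evidence well above $b$, although no sensor need know that all the $E_j$ occurred.

Admissibility passes to subintervals. If $[t',t'+T']\subset[t,t+T]$ and $T'\ge\varepsilon T$, then $(t',T',b)$ is $K'$-admissible for $1\le K'\le\varepsilon K$.

**Theorem 3.** *For every real $r$ there is $K(r)$, depending only on $r,N,\kappa$, such that every $K(r)$-admissible triple satisfies*
$$\mathbb P\big(L_{t+T}^v<(L_t^u\wedge b)+rT\big)\le e^{-T/K(r)}\qquad\text{for all sensors }u,v. \tag{11}$$

The rate $r$ may be arbitrarily large, however small $\gamma$ is. The outcomes of the tests $E_j$ are never sent. The proof shows that each sensor can nevertheless draw on them through its neighbors' beliefs.

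*Proof.* Call $r$ *attainable* if such a $K(r)$ exists. Every number below an attainable one is attainable. In each step, $(t,T,b)$ is $K$-admissible with $K$ sufficiently large. Since $T\ge K$, polynomial factors in $T$ can be absorbed into exponentials.

*Step 1: every negative number $-\delta$ is attainable.* Let $m=\lfloor T/N\rfloor$ and $y=\delta T/(3N)$, so that $y\ge w$. For tree neighbors $i,j$ and $t\le s\le t+T-m$, put
$$U=\max_{s\le s'<s+m}R_{s'}^{ji}.$$
This variable is $\mathcal F_{s+m}^i$-measurable, and $\mathbb E_\infty e^U\le m$ by (9). Hence (3) gives $\mathbb P(L_{s+m}^i<U-y)\le me^{-y}$.

By (4), (8) and (9), we have $U\ge(L_s^j\wedge b)-2y$ except with probability $e^{-\kappa m}+me^{-y}$. Outside these two exceptional events,
$$L_{s+m}^i\wedge b\ge(L_s^j\wedge b)-3y .$$
Apply this along the tree path from $u$ to $v$, which has at most $N-1$ edges. Then use (4) to reach time $t+T$. The total loss is at most $3Ny=\delta T$, except with probability $N(e^{-\kappa m}+2me^{-y})\le e^{-T/K}$.

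*Step 2: local checks.* Suppose that $r\ge0$ and every number below $r$ is attainable. We will find an attainable number above $r$.

Root the tree at a sensor $i$, and let $h(v)$ be the depth of $v$. We will choose
$$0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_N=1/8,\qquad \varepsilon_h\le\varepsilon_{h+1}/4 .$$
Define early and late windows of integer times,
$$I_h=[t+\varepsilon_hT,\ t+2\varepsilon_hT],\qquad J_h=[t+T-2\varepsilon_hT,\ t+T-\varepsilon_hT].$$
In particular, $I_0=\{t\}$ and $J_0=\{t+T\}$.

Let $\beta=3r+2$. For $v$ of depth $h$, write $\varepsilon=\varepsilon_{h+1}$ and $\xi_v=b\wedge\max_{s\in I_h}L_s^v$. Let $G_v$ be the event that $E_v$ occurs and every child $v'$ of $v$ satisfies
$$\max_{s\in I_{h+1}}R_s^{v'v}\ge\xi_v-\varepsilon T,\qquad \max_{s\in J_{h+1}}R_s^{v'v}\ge\xi_v+(r-\beta\varepsilon)T. \tag{12}$$
These reports arrive by the start of $J_h$, because $(\varepsilon-2\varepsilon_h)T\ge1$. Therefore
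$$G_v\in\mathcal F_s^v\qquad\text{for all }s\in J_h. \tag{13}$$

To bound $\mathbb P(G_v^c)$, fix a child $v'$ and $s\in I_h$.

- If $s'\in I_{h+1}$, then $\varepsilon T/2\le s'-s\le2\varepsilon T$. Attainability of $-1/4$ gives $L_{s'}^{v'}\ge(L_s^v\wedge b)-\varepsilon T/2$, except with probability $e^{-\varepsilon T/(2K(-1/4))}$.
- If $s'\in J_{h+1}$, then $(1-3\varepsilon)T\le s'-s\le T$. Attainability of $r-\varepsilon$ gives $L_{s'}^{v'}\ge(L_s^v\wedge b)+(r-(3r+1)\varepsilon)T$, except with probability $e^{-T/(2K(r-\varepsilon))}$.

Each of the two windows produces a contact except with probability $e^{-\kappa(\varepsilon T-1)}$. For large $K$ we have $w\le\varepsilon T/2$ and $b+rT\le B$, so (9) then yields (12). A union bound over children and pairs of times, together with (10), gives
$$\mathbb P(G_v^c)\le e^{-\psi(\varepsilon_{h+1})T},\qquad \psi(\varepsilon)=\frac12\min\Big\{1,\ \kappa\varepsilon,\ \frac{\varepsilon}{2K(-1/4)},\ \frac1{2K(r-\varepsilon)}\Big\}. \tag{14}$$
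The exponent does not depend on $\varepsilon_h$. We may therefore choose, for $h=N-1,\dots,1$ in turn,
$$\varepsilon_h=\min\{\varepsilon_{h+1}/4,\ \psi(\varepsilon_{h+1})/(\beta+4)\}, \tag{15}$$
and take $K$ large afterwards.

*Step 3: passing the root's check is strong evidence.* Suppose that $G_i$ occurs. Either all the $G_v$ occur, and hence all the $E_v$, or some $G_v$ fails while the checks of all its ancestors hold.

Consider the second case. Let $h=h(v)$, and let $u$ be the parent of $v$. The first inequality in (12), applied along the path from the root, gives
$$\xi_u\ge\xi_i-(\varepsilon_1+\dots+\varepsilon_{h-1})T\ge\xi_i-\varepsilon_hT .$$
The second inequality in (12), applied at $u$, then gives
$$\max_{s\in J_h}L_s^v\ge\xi_i+rT-(\beta+1)\varepsilon_hT .$$
The two cases together prove
$$\mathbf 1_{G_i}e^{\xi_i+rT}\le e^{b+rT}\mathbf 1_{\cap_jE_j}+\sum_{v\ne i}e^{(\beta+1)\varepsilon_{h(v)}T}\sum_{s\in J_{h(v)}}e^{L_s^v}\mathbf 1_{G_v^c}.$$

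By (13) and Lemma 1, $\mathbb E_\infty[e^{L_s^v};G_v^c]=\mathbb P(G_v^c)$. Taking expectations and using (10), (14) and (15), we obtain
$$\mathbb E_\infty[e^{\xi_i+rT};G_i]\le e^{(r-K)T}+NTe^{-3\varepsilon_1T}\le e^{-2\varepsilon_1T}.$$
Apply (3) with $U=\xi_i+(r+\varepsilon_1)T$ on $G_i$ and $U=-\infty$ elsewhere. Since $\xi_i=L_t^i\wedge b$,
$$\mathbb P\big(L_{t+T}^i<(L_t^i\wedge b)+(r+\varepsilon_1)T\big)\le e^{-\varepsilon_1T}+e^{-\psi(\varepsilon_1)T}. \tag{16}$$

*Step 4: conclusion.* Choose $\eta\in(0,1/4)$ with $(r+\varepsilon_1)(1-2\eta)-2\eta\ge r+\varepsilon_1/2$. Given $u$ and $v$, use attainability of $-1$ from $u$ to $v$ over the first $\lceil\eta T\rceil$ slots. Use (16), with root $v$, over the remaining slots. This shows that $r+\varepsilon_1/2$ is attainable.

By Step 1, the supremum of the attainable numbers is nonnegative. If it were a finite $r$, Steps 2–4 would give a larger attainable number. Hence it is infinite. ∎

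### C. Second-layer Analysis: The Detection Delay

The events $E_j$ will be built from local scores $\ell_t^j$, which are $\mathcal F_t^j$-measurable. We need two properties: for some $\theta_0>0$,
$$\mathbb E_\infty e^{\sum_j\ell_t^j}\le1,\qquad \mathbb Ee^{-\theta(\ell_t^j-tD_j)}\le Ce^{C\theta^2t}\quad(0\le\theta\le\theta_0). \tag{17}$$

Take $\ell_t^j=\log\sum_k\pi_k\exp(\sum_{s=k}^tZ_s^j)$, with empty sums equal to zero. The first property follows from independence under $\mathbb P_\infty$.

For the second, the finite variance and the identity $\mathbb E_1e^{-Z_1^j}=1$ bound the second derivative of $\mathbb E_1e^{-\theta(Z_1^j-D_j)}$ on $[0,1/2]$. That function is therefore at most $e^{C\theta^2}$. Under $\mathbb P_k$, keep only the $k$-th term of $\ell_t^j$. The second expectation in (17) is then at most
$$e^{C\theta^2t}\sum_k\pi_k^{1-\theta}e^{\theta(k-1)D_j},$$
and the series is bounded for small $\theta$.

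**Lemma 4.** *There are $c,C$ such that, for every scheme with resolution $w$ on $[0,n\mu]$ and every $y$ with $C\sqrt{n(1+w)}\le y\le2\mathcal Dn$,*
$$\mathbb P(L_n^i<n\mathcal D-y)\le Ce^{-cy^2/n}.$$

*Proof.* Put $\Phi(m,y)=\mathbb P(L_m^i<m\mathcal D-y)$ and $\Delta=\lfloor y/(2\mathcal D)\rfloor$. For $y$ in the stated range and $\Delta\le m\le n$, we claim that
$$\Phi(m,y)\le\Phi(m-\Delta,2y)+Ce^{-cy^2/n}. \tag{18}$$

Let $B=n\mathcal D$, $K=K(7\mathcal D)$, $T=\lfloor c_1y^2/n\rfloor$ and $M=\lfloor\Delta/T\rfloor$. For $0\le k\le M$, put
$$t_k=m-\Delta+kT,\qquad b_k=t_k\mathcal D-y/4 .$$
At time $t_k$, use $E_j=\{\ell_{t_k}^j\ge t_kD_j-y/(8N)\}$. By (17) and Chernoff's bound,
$$\mathbb P(E_j^c)\le Ce^{-cy^2/n},\qquad \mathbb P_\infty\Big(\bigcap_jE_j\Big)\le e^{-b_k-y/8}.$$
Note that $T\le2\mathcal Dc_1y$. Choose $c_1$ small, and then the constant in the lower bound on $y$ large. We obtain $KT\le y/8$ and $12\mathcal DT\le y$, and $(t_k,T,b_k)$ is $K$-admissible for each $k<M$.

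Let $g_k=(b_k-L_{t_k}^i)^+$. Let $A_k$ be the exceptional event in (11) for this triple, with $u=v=i$ and $r=7\mathcal D$. Then
$$g_{k+1}\le(g_k-6\mathcal DT)^++e_k,\qquad e_k=\big(7\mathcal DT+(L_{t_k}^i-L_{t_{k+1}}^i)^+\big)\mathbf 1_{A_k}.$$
By (4) and (11),
$$\mathbb Ee_k\le(7\mathcal D+1)Te^{-T/K}+e^{-T}.$$
Since $MT\le y/(2\mathcal D)$, Markov's inequality gives $\sum_{k<M}e_k\le y/4$ except with probability $Ce^{-T/K}$.

Also $6\mathcal DMT\ge3y-6\mathcal D(T+1)\ge2y$. If $L_{t_0}^i\ge t_0\mathcal D-2y$, then $g_0\le2y$, and so $g_M\le\sum_{k<M}e_k$. Outside the exceptional events, therefore, $L_{t_M}^i\ge t_M\mathcal D-y/2$.

Finally, $(m-t_M)\mathcal D\le y/4$. By (4), $L_m^i\ge L_{t_M}^i-y/4$ except with probability $e^{-y/4}$. This proves (18).

Starting from $(n,y)$, repeat the replacement $(m,y)\mapsto(m-\Delta,2y)$ while $y\le2\mathcal Dm$. When this condition fails, (4) gives $\Phi(m,y)\le e^{-y/2}$. In terms of the initial $y$, the total is at most
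$$e^{-y/2}+C\sum_{k\ge0}e^{-c4^ky^2/n},$$
which proves the lemma. ∎

**Theorem 5.** *For every scheme with resolution $w$ on $[0,2a]$ and every sensor $i$,*
$$\mathbb E\Big|\tau^i-\frac a\mu\Big|\le C\sqrt{a(1+w)},\qquad \mathrm{ADD}(\tau^i)\le\frac a\mu+C\sqrt{a(1+w)}. \tag{19}$$
*In particular, if $w=o(a)$, then for every $\gamma>0$,*
$$\lim_{\alpha\to0}\frac{\log\mathrm{PFA}(\tau^i)}{\mathrm{CADD}_1(\tau^i)}=-\big(\mathcal D+|\log(1-\rho)|\big). \tag{20}$$

The right side of (20) is the centralized decay rate, which the algorithm of [1] reaches only as $\gamma\to\infty$. The theorem also covers short messages. Dividing $[0,2a]$ into $2^b$ equal cells, and leaving the last one unbounded, gives relative excess delay $O(2^{-b/2}+a^{-1/2})$ with $b$ bits per report.

*Proof.* Put $y_n=n\mu-a$. By (4),
$$\mathbb P(\tau^i>n)\le\mathbb P(L_n^i<n\mathcal D-y_n)\le e^{a-nd}. \tag{21}$$
We first prove
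$$\mathbb E(\tau^i-a/\mu)^+\le C\sqrt{a(1+w)}. \tag{22}$$
Inequality (21) gives $\mathbb E\tau^i\le a/d+C$. We may therefore assume that $(1+w)/a$ is below a small constant.

If $C\sqrt{a(1+w)}\le y_n\le\mathcal Da/\mu$, then $n\mu\le2a$ and $y_n\le\mathcal Dn$. Lemma 4 gives $\mathbb P(\tau^i>n)\le Ce^{-cy_n^2/a}$. For larger $n$, monotonicity and (21) give
$$\mathbb P(\tau^i>n)\le\min\{Ce^{-ca},e^{a-nd}\}.$$
Summing over $n$ proves (22).

By (6), $\mathbb E\tau^i\ge a/\mu$, so the mean absolute deviation in (19) is at most twice (22). The bound on ADD follows from (7).

If $w=o(a)$, the inequality $\mathbb P_1\le\mathbb P/\rho$ gives $\mathrm{CADD}_1(\tau^i)\sim a/\mu$. Applying (6) at the actual false alarm level gives $a\le|\log\mathrm{PFA}(\tau^i)|\le\mu\mathbb E\tau^i$. This proves (20). ∎

### D. Sharpness of the Square-Root Law

**Theorem 6.** *Let $f_0^j=\mathcal N(0,1)$ and $f_1^j=\mathcal N(\nu_j,1)$ with $\nu_j\ne0$. There are positive $w_0,c_1,c$ with the following property. Whenever $w_0\le w\le c_1a$, some scheme with resolution $w$ on $[0,2a]$ has*
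$$\mathrm{ADD}(\tau^i)\ge\frac a\mu+c\sqrt{aw}\qquad\text{for every }i.$$

In this range, the worst excess delay at resolution $w$ is therefore $\Theta(\sqrt{aw})$. In particular, a bounded reporting error can cost an unbounded delay. The construction supplies a public summary that may be slightly understated. No single sensor can detect the bias, and the reports are too coarse to expose it.

*Proof.* Let $\zeta\in\{0,1\}$ be a hidden fair coin, and let $\varepsilon=c_0\sqrt{w/a}$ with $c_0$ small. At time $t$, every sensor is shown
$$S_t'=S_t-\varepsilon\zeta .$$
Define $W_n'$ and $Y_n'$ by using $S'$ in place of $S$ in (1). Then $Y_n'\le Y_n$, with equality if $\zeta=0$.

Sensor $j$ reports $Y_n'$ if $Y_n^j\le Y_n'+w$. Otherwise we say that it *dissents*, and it reports $Y_n^j$. Since $e^{-Y_n^j}=\mathbb E[e^{-Y_n}\mid\mathcal F_n^j]$,
$$\mathbb P(\zeta=0\mid\mathcal F_n^j)\,e^{-Y_n'}\le e^{-Y_n^j}\le e^{-Y_n'}.$$
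The right inequality shows that the scheme has resolution $w$. The left shows that a dissenter assigns probability less than $e^{-w}$ to $\zeta=0$. Summing over each sensor's first time of dissent gives
$$\mathbb P(\zeta=0,\text{ some sensor ever dissents})\le Ne^{-w}. \tag{23}$$

Let $n_1=\lfloor2a/\mu\rfloor$ and $\mathbb Q_z=\mathbb P_1(\cdot\mid\zeta=z)$. Let $V_j$ consist of sensor $j$'s observations, its contacts and the public summaries through time $n_1$. Let $A_j$ be the event that $j$ would dissent by time $n_1$ if every report it received equaled the corresponding $Y'$.

The event $A_j$ is determined by $V_j$. By considering the earliest dissent, $\bigcup_jA_j$ is exactly the event that someone dissents by time $n_1$. Thus (23) gives $\mathbb Q_0(A_j)\le2Ne^{-w}/\rho$.

The laws of $V_j$ under $\mathbb Q_0$ and $\mathbb Q_1$ differ by a shift of size $\varepsilon$ in the $n_1$ independent Gaussian variables $S_t'-Z_t^j$. These have variance $\sigma_j^2=\sum_{l\ne j}\nu_l^2>0$. By the Cauchy-Schwarz inequality, for small $c_0$,
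$$\mathbb Q_1(A_j)^2\le\mathbb Q_0(A_j)\,e^{n_1\varepsilon^2/\sigma_j^2}\le(2N/\rho)e^{-w/2}. \tag{24}$$

Each of the following events now has $\mathbb Q_1$-probability at least $5/6$.

- Nobody dissents by time $n_1$. This follows from (24) when $w_0$ is large.
- $\sum_{k\ge0}e^{-W_k'}\le C$. Indeed, the mean of this sum is $\sum_ke^{k(\varepsilon-d)}$, and we may take $\varepsilon\le d/2$.
- $a/(2\mu)\le\tau^i\le n_1$. This follows from (19) and $\mathbb Q_1\le2\mathbb P/\rho$ when $c_1$ is small.

Write $\tau=\tau^i$. On the intersection of these events, $Y_\tau'\ge a-w$. Applying (2) to both $Y$ and $Y'$ gives
$$Y_\tau-a\ge\varepsilon\tau-w-C\ge c\sqrt{aw},$$
for small $c_1$ and large $w_0$. The intersection, together with $\{\lambda=1,\zeta=1\}$, has $\mathbb P$-probability at least $\rho/4$.

By (6), $\mathbb E(a-Y_\tau)^+\le1$. Hence
$$\mu\mathbb E\tau-a\ge\mathbb E(Y_\tau-a)\ge(\rho/4)c\sqrt{aw}-1 .$$
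Now use (7), increasing $w_0$ if necessary. ∎

## V. Analysis for Fixed Quantizers

In this section the scheme is quantized, with thresholds that do not depend on $\alpha$. There is no side information.

### A. Independent Sensors

**Theorem 7.** *The following are equivalent:*

1. *There are infinitely many thresholds, and $x_{k+1}/x_k\to1$.*
2. *$\mathrm{ADD}(\tau^i)\sim a/\mu$ as $\alpha\to0$, for every sensor $i$.*
3. *$\mathrm{ADD}(\tau^i)\sim a/\mu$ as $\alpha\to0$, for some sensor $i$.*

For example, the thresholds $x_k=e^{\sqrt k}$, $k\geq1$, are first-order optimal and use only $O(\log^2a)$ symbols below the alarm level. The thresholds $x_k=(1+\delta)^k$ are not first-order optimal for any $\delta>0$ or any $\gamma$.

*Proof.* Under statement 1, the resolution on $[0,2a]$ is $o(a)$. Theorems 2 and 5 give statement 2, which implies statement 3.

Suppose that statement 3 holds for $i$ and statement 1 fails. We will replace a block of a neighbor's observations by pre-change data without changing any message.

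*Step 1: growth of beliefs.* By (4), the Borel-Cantelli lemma and $Y_n/n\to\mu$,
$$\limsup_nY_n^j/n\le\mu\quad\text{almost surely, for every }j. \tag{25}$$
Hence $\liminf_{a\to\infty}\mu\tau^i/a\ge1$ almost surely. Statement 3 and (7) then force $\mu\tau^i/a\to1$ in $L^1$. With (5) and (25), this gives
$$Y_n^i/n\to\mu\quad\text{in probability}. \tag{26}$$

*Step 2: a neighbor stays inside a cell.* Fix a tree neighbor $j$ of $i$, and let $C_j=1+\mathbb E_1|Z_1^j|+\mathbb E_\infty|Z_1^j|$. We claim that there are $n_1\to\infty$ and $n_2=n_1+m$, with $m/n_2$ bounded away from zero, such that with probability tending to one,
$$[Y_s^j-C_jm,\ Y_s^j+C_jm]\text{ lies in one cell, for each }s\in(n_1,n_2]. \tag{27}$$

If there are finitely many thresholds, the last cell is unbounded. Since $\mathbb P(Y_s^j<sd/2)\le e^{-sd/2}$, we can take $m=\lfloor\eta n_1\rfloor$ with $\eta$ small.

Otherwise, for some $\delta>0$, there are arbitrarily large thresholds $x=x_k$ with $x_{k+1}\ge(1+4\delta)x$. Put
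$$t_0=\lceil(1+\delta)x/\mu\rceil,\qquad n_1=\lceil(1+2\delta)x/\mu\rceil,\qquad m=\lfloor\eta x\rfloor .$$
Let $A\in\mathcal F_{t_0}^j$ be the event that $j$ has received a report of at least $x$ from $i$. By (8) and (26), $\mathbb P(A)\to1$. A union bound over reporting times gives $\mathbb P_\infty(A)\le t_0e^{t_0d-x}$. Thus (3) gives, for $s\ge t_0$,
$$\mathbb P\big(A,\ Y_s^j<x+(s-t_0)d-y\big)\le t_0e^{-y}.$$
Take $y=\delta dx/(2\mu)$ and $\eta\le\delta/(2\mu)$, and use (25). With probability tending to one,
$$x+\frac{\delta dx}{2\mu}\le Y_s^j\le(1+3\delta)x\qquad\text{for all }s\in(n_1,n_2].$$
For small $\eta$, this proves (27).

*Step 3: sensitivity of the neighbor's belief.* Let $\Pi_s$ record the contacts of $j$ and all messages it sends or receives through slot $s$. We use the rectangle property of communication protocols [21].

For each value $\omega$, we can write $\{\Pi_s=\omega\}=A_\omega\cap B_\omega$. Here $A_\omega$ says that $j$, given the contacts and incoming messages in $\omega$, would send the outgoing ones. It depends only on the data of $j$. The event $B_\omega$ says that the rest of the network, given those outgoing messages, would produce these contacts and incoming messages. It depends only on the contacts and the other sensors' data.

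These two sets of variables are independent under every $\mathbb P_k$ and under $\mathbb P_\infty$. Therefore, on $\{\Pi_s=\omega\}$,
$$e^{L_s^j}=\sum_k\pi_k\frac{\mathbb P_k(B_\omega)}{\mathbb P_\infty(B_\omega)}\exp\Big(\sum_{t=k}^sZ_t^j\Big). \tag{28}$$

*Step 4: coupling.* Run the network under $\mathbb P_1$. Since $\mathbb P_1\le\mathbb P/\rho$, both (26) and (27) remain valid. In a second run, keep the same contacts and data, but replace $X_s^j$, $n_1<s\le n_2$, by independent samples from $f_0^j$. Mark this run and its law with a tilde.

With probability tending to one, (27) holds and
$$\sum_{n_1<s\le n_2}\big(|Z_s^j|+|\tilde Z_s^j|\big)\le C_jm .$$
On this event the two runs have identical messages through slot $n_2$. To see this, suppose that they agree through slot $s$. Every sensor other than $j$ then has the same information in both runs. By (28), the two beliefs of $j$ coincide if $s\le n_1$, and otherwise differ by at most $C_jm$. By (27) they lie in the same cell, so the messages in slot $s+1$ also agree. It follows that $L_{n_2}^i=\tilde L_{n_2}^i$.

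By the law of large numbers, the log-likelihood ratio of $\tilde{\mathbb P}$ to $\mathbb P_\infty$ on $\mathcal F_{n_2}$ is at most $z=n_2\mathcal D-2mD_j/3$ with $\tilde{\mathbb P}$-probability tending to one. Hence
$$\tilde{\mathbb P}(L_{n_2}^i>z+mD_j/3)\le o(1)+e^z\,\mathbb P_\infty(L_{n_2}^i>z+mD_j/3)\le o(1)+e^{-mD_j/3}.$$
Thus $L_{n_2}^i\le n_2\mathcal D-mD_j/3$ with $\mathbb P_1$-probability tending to one. This contradicts (26). ∎

### B. Dependent Sensors

Now let $f_0$ and $f_1$ be distinct, strictly positive probability mass functions on a product of $N$ finite alphabets. Define
$$\mathcal D_*=\min\{D(q,f_0):\ q\text{ has the same }N\text{ marginals as }f_1\}.$$
This is the zero-rate testing exponent of [18], [19]. Lemma 1 and Theorem 3 did not use independence across sensors. Theorem 2 holds with $\mathcal D=D(f_1,f_0)$.

**Theorem 8.** *Suppose that $x_{k+1}/x_k\to1$ and $x_{k+1}-x_k\to\infty$. Then, for every $\gamma>0$ and every sensor $i$,*
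$$\mathrm{ADD}(\tau^i)\sim\frac{|\log\alpha|}{\mathcal D_*+|\log(1-\rho)|}\qquad(\alpha\to0).$$
*This matches the centralized delay to first order if and only if $\log(f_1/f_0)$ is a sum of functions of the individual observations.*

Thus $\mathcal D_*$ is the distributed Kullback-Leibler information number of coarse belief gossip. It is the same at all sensors and on all connected networks.

*Proof. Upper bound.* Since $f_1$ is feasible and positive, the minimizer $q_*$ is positive. Lagrange multipliers give
$$q_*(x)=f_0(x)\exp\sum_j\varphi_j(x^j),\qquad \sum_j\mathbb E_1\varphi_j(X_1^j)=\mathcal D_* .$$
Put $\ell_t^j=\sum_{s\le t}\varphi_j(X_s^j)$. Then $\mathbb E_\infty e^{\sum_j\ell_t^j}=1$. The $\varphi_j$ are bounded and $\lambda$ is geometric, so the second part of (17) holds with $D_j$ replaced by $\mathbb E_1\varphi_j(X_1^j)$.

Lemma 4 and (22) used the densities only through (17). If $\mathcal D_*>0$, they give $\mathbb E\tau^i\le a/(\mathcal D_*+d)+o(a)$. If $\mathcal D_*=0$, the same follows from (21).

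*Lower bound.* We show that, for every $\varepsilon>0$,
$$\mathbb P_1\big(L_n^i\ge n(\mathcal D_*+2\varepsilon)\big)\to0. \tag{29}$$

First we count message histories. Let $\Gamma$ record the cells of all the beliefs through time $n$. By (1), $Y_s\le Cs$, and hence $Y_s^j\le Cs$. Since the cells grow, only $o(n)$ thresholds can be reached.

Fix a threshold $x>0$, and let $\sigma$ be the first time that $Y^j\ge x$. By Markov's inequality and the geometric prior,
$$\mathbb P(\sigma=s,\ Y_{s+m}^j<x)\le e^x\,\mathbb E[e^{-Y_s^j-md};\sigma=s]\le e^{-md}\,\mathbb P(\sigma=s).$$
So the expected number of crossings of each threshold is bounded. Consequently, there are integers $m_n=o(n)$ such that, with probability tending to one, each sensor makes at most $m_n$ crossings in total.

The numbers of upward and downward crossings in each slot determine $\Gamma$. Hence, with probability tending to one, $\Gamma$ belongs to a fixed set of size at most
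$$\binom{2n+m_n}{m_n}^N=e^{o(n)}. \tag{30}$$

Next we use the argument of [19]. For small $\eta>0$ and large $n$, every product $A=A_1\times\dots\times A_N$ of sets of local observation sequences satisfies
$$f_1^{\otimes n}(A)\ge e^{-\eta^2n/2}\quad\Longrightarrow\quad f_0^{\otimes n}(A)\ge e^{-n(\mathcal D_*+\varepsilon)}. \tag{31}$$
To prove this, recall the bounded differences inequality [22]. Under a product measure, a function that is 1-Lipschitz in Hamming distance deviates from its mean by $u$, in a given direction, with probability at most $e^{-2u^2/n}$.

Apply it to the distance from $A_j$ under the post-change marginal. The mean distance is at most $\eta n/2$. The $\eta n$-neighborhood $A_j'$ of $A_j$ therefore has probability at least $1-e^{-\eta^2n/2}$.

Since $q_*$ has the same marginals, $A'=\prod_jA_j'$ has $q_*^{\otimes n}$-probability tending to one, uniformly in $A$. The law of large numbers gives
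$$f_0^{\otimes n}(A')\ge\tfrac12e^{-n(\mathcal D_*+\varepsilon/2)}.$$
Every point of $A'$ differs from a point of $A$ in at most $N\eta n$ slots. The alphabet is finite and $f_0$ is positive, so counting these modifications gives $f_0^{\otimes n}(A')\le e^{\varepsilon n/4}f_0^{\otimes n}(A)$ for small $\eta$. This proves (31).

Now fix the contact sequence and a value $g$ of $\Gamma$. Together they determine all messages. Hence
$$\{\Gamma=g,\ L_n^i\ge n(\mathcal D_*+2\varepsilon)\}$$
is a product set. Call the contact sequence *exceptional* if one of these sets satisfies the hypothesis of (31).

By Lemma 1, $\mathbb P_\infty(L_n^i\ge n(\mathcal D_*+2\varepsilon))\le e^{-n(\mathcal D_*+2\varepsilon)}$. By (31), the exceptional sequences therefore have total probability at most $e^{-\varepsilon n}$. For any other sequence, the records counted in (30) contribute conditional $\mathbb P_1$-probability at most $e^{o(n)-\eta^2n/2}$. This proves (29).

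For each fixed $k$, the density of $\mathbb P_k$ with respect to $\mathbb P_1$ is bounded. Thus (29) also holds under $\mathbb P$. Take $n=\lfloor a/(\mathcal D_*+d+3\varepsilon)\rfloor$ and $y=\sqrt a$ in (5). We get $\mathbb P(\tau^i\le n)\to0$. The lower bound follows from (7) on letting $\varepsilon\to0$.

*The last assertion.* The form of $q_*$ gives
$$D(f_1,f_0)-\mathcal D_*=D(f_1,q_*).$$
If this vanishes, then $f_1=q_*$ and the log-likelihood ratio is additive. Conversely, if it is additive, every feasible $q$ satisfies $D(q,f_0)=D(q,f_1)+D(f_1,f_0)$, so $q_*=f_1$. ∎

## VI. Conclusion

We have shown that independent sensors that gossip their posterior probabilities attain the centralized false alarm decay rate at every positive gossip rate. Reporting errors of size $w$ cost at most order $\sqrt{(1+w)|\log\alpha|}$ in delay, and this order is attained in the range of Theorem 6. A fixed quantizer is first-order optimal exactly when its relative cell width vanishes. With dependent sensors and growing cells, the information number is the zero-rate exponent.

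The lower bound in Theorem 6 uses side information. We do not know the exact excess delay for exact reports, or for a plain quantizer, on a graph with cycles. Our constants are not explicit in $N$ and $\gamma$. The results also assume exact Bayesian updating, and we give no efficient way to compute it.

## References

[1] D. Li, S. Kar, F. E. Alsaadi, and S. Cui, "Distributed Bayesian quickest change detection in sensor networks via two-layer large deviation analysis," arXiv preprint, Dec. 2015.

[2] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

[3] A. G. Tartakovsky and V. V. Veeravalli, "General asymptotic Bayesian theory of quickest change detection," *Theory Probab. Appl.*, vol. 49, 2005.

[4] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

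[5] G. Fellouris and G. V. Moustakides, "Bandwidth and energy efficient decentralized sequential change detection," arXiv:1210.2029.

[6] P. Braca, S. Marano, V. Matta, and P. Willett, "Consensus-based Page's test in sensor networks," *Signal Processing*, vol. 91, 2011.

[7] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479.

[8] R. J. Aumann, "Agreeing to disagree," *Ann. Statist.*, vol. 4, 1976.

[9] V. Borkar and P. Varaiya, "Asymptotic agreement in distributed estimation," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[10] S. Aaronson, "The complexity of agreement," in *Proc. ACM STOC*, 2005.

[11] Y. Kong and G. Schoenebeck, "False consensus, information theory, and prediction markets," arXiv:2206.02993.

[12] R. Frongillo, E. Neyman, and B. Waggoner, "Agreement implies accuracy for substitutable signals," in *Proc. ACM EC*, 2023.

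[13] E. Mossel, N. Olsman, and O. Tamuz, "Efficient Bayesian learning in social networks with Gaussian estimators," arXiv:1002.0747.

[14] M. A. Rahimian and A. Jadbabaie, "Learning without recall in directed circles and rooted trees," arXiv:1611.08791.

[15] K. Dasaratha and K. He, "Aggregative efficiency of Bayesian learning in networks," arXiv:1911.10116.

[16] M. Harel, E. Mossel, P. Strack, and O. Tamuz, "Rational groupthink," *Quart. J. Econ.*, vol. 136, 2021.

[17] W. Huang, P. Strack, and O. Tamuz, "Learning in repeated interactions on networks," arXiv:2112.14265.

[18] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[19] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[20] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

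[21] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[22] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.
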